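\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\hr}{\hat\rho}
\newcommand{\bo}{\bar\omega}

\title[Operator concentration beyond the spectral gap]{Operator Concentration along Markov Chains beyond the Spectral Gap, and Gradient Descent in Hilbert Spaces}
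\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Markov chain, Matrix Bernstein inequality, Holevo information, Experience replay, Reproducing kernel Hilbert spaces}
\subjclass[2020]{60J05, 60B20, 68Q32, 62L20}

\begin{document}

\begin{abstract}
Spectral Bernstein inequalities for operator-valued functions of a Markov chain multiply the complexity of the problem by the relaxation time of the chain. We prove that this product can be replaced, at every sample size, by a sum of the largest relaxation times, and that in the leading term the slow modes need only be charged the weak variance. The chain need not be reversible and the operators need not commute. The result follows from a dimension-free inequality for the Holevo information of a trajectory. We apply it to gradient descent with replay in Hilbert spaces. Under a moment condition, and for chains with a bounded number of slow modes, the condition number and the relaxation time then add instead of multiplying. In reproducing kernel Hilbert spaces we obtain minimax optimal learning rates.
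\end{abstract}
\maketitle

\section{Motivation}
Roy and Saminger-Platz \cite{RS} study gradient descent in a Hilbert space for quadratic losses sampled along a Markov chain. They assume that every sampled Hessian is uniformly positive, and they describe the chain by its mixing time. In many problems only an average of the Hessians is well conditioned. The amount of data needed then depends on how fast averages of non-commuting operators concentrate along the chain. This raises three questions. (i) Must such an average pay for the slowest time scale of the chain once for every unit of its complexity? (ii) Must the number of samples used by a gradient method be the product of the condition number and the mixing time? (iii) Which learning rates result in a reproducing kernel Hilbert space (RKHS)? We show that the answer to the first two questions is no, and we answer the third with matching bounds.

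\section{Introduction}
For independent $N\times N$ matrices, the inequalities of Ahlswede and Winter \cite{AW} and Tropp \cite{Tropp} exceed their scalar versions by a factor $\log N$ in the sample size. For scalar functions of a Markov chain, Lezaud \cite{Lez} and Paulin \cite{Pau} show that dependence costs a factor of the relaxation time $\tau_1$, or of a variant of it. Garg, Lee, Song and Srivastava \cite{GLSS} combined the two effects in the matrix expander Chernoff bound, settling a conjecture of Wigderson and Xiao. The work closest to ours is that of Neeman, Shi and Ward \cite{NSW}. For a chain with an absolute spectral gap, a centered symmetric function $f$ with $\|f\|\le b$, and matrix variance $\sigma^2$, their Bernstein inequality gives an error of order
\begin{equation}\label{old}
\sigma\sqrt{\frac{t_{\rm rel}\log N}{n}}+\frac{b\,t_{\rm rel}\log N}{n},
\end{equation}
where $t_{\rm rel}\ge\tau_1$ is the inverse absolute gap. Zanetti \cite{Zan} treats time-inhomogeneous chains. Van Werde and Sanders \cite{WS} obtain sharp leading terms, with remainders controlled by a strong mixing parameter. Higher eigenvalues of a chain have been used for other purposes, notably by Koehler, Lee and Vuong \cite{KLV}, who start it from independent stationary samples.

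In optimization and learning, the analysis of Smale and Yao \cite{SY} was carried over to Markov samples in \cite{SZ,RS}. Bresler, Jain, Nagaraj, Netrapalli and Wu \cite{BJNNW} prove that the product of the condition number and the mixing time is unavoidable for the worst chain. They ask when discarding data can be beaten, and show that experience replay beats it for a Gaussian autoregression. Ziemann, Tu, Pappas and Matni \cite{ZTPM} remove the mixing time from the leading term of the risk, after a burn-in in which it still multiplies the complexity. Kachaiev, Brogat-Motte, Villa and Rosasco \cite{KBVR} obtain bounds in kernel geometry with effective sample size $n/t_{\rm rel}$.

We use all the relaxation times $\tau_1\ge\tau_2\ge\cdots$ of the chain, through their partial sums $\T(m)=\tau_1+\dots+\tau_m$. Let $\sigma_*^2\le\sigma^2$ be the largest variance of $\langle v,fv\rangle$ over unit vectors $v$. Our main result replaces \eqref{old} by
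\begin{equation}\label{new}
\sqrt{\Bigl(\sigma_*^2+\frac{\sigma^2}{k}\Bigr)\frac{\T(k\log N)}{n}}+\frac{b\,\T(k\log N)}{n},\qquad k=1,2,\dots
\end{equation}
For $k=1$, the factor $t_{\rm rel}\log N$ becomes $\T(\log N)$ in both terms. Larger $k$ can give polynomial gains. If only $m$ relaxation times exceed a constant, the choice $k\approx\sigma^2/\sigma_*^2$ turns the variance factor $\tau_1\sigma^2\log N$ into $m\tau_1\sigma_*^2+\sigma^2\log N$. The second term grows with $k$, but $b$ need only bound $f$ from above, so this term is harmless for lower bounds on Hessians. As a consequence, gradient descent with replay on a problem with condition number $1/\alpha$ contracts after about $\T(\alpha^{-1}\log N)$ samples, under a moment condition. The bound \eqref{old} requires $t_{\rm rel}\alpha^{-1}\log N$.

Several ingredients of the proof are borrowed. Bounding selection bias by information is the method of Russo and Zou \cite{RZ} and Xu and Raginsky \cite{XR}, with a quantum version in \cite{Caro}. Conditioning on a bad event goes back to Marton \cite{Mar}. The link between the entropy of a trajectory and the Dirichlet form comes from Donsker--Varadhan theory; see \cite{GLWY}. We use Gaussian perturbations as in \cite{Oli}, and we delete a few samples to control second moments as in robust mean estimation \cite{DKP}. The central new step is the passage to non-commuting operators, in Proposition~\ref{key} and Section~\ref{pfinfo}.

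Section~\ref{prelim} defines the relaxation times. Section~\ref{main} states and proves the concentration results. Section~\ref{appl} treats gradient descent and regularized learning. Appendix~\ref{app} lists the known inequalities that we use.

\section{Preliminaries on Markov chains}\label{prelim}
Let $P$ be a transition kernel on a standard Borel space $Z$ with stationary distribution $\rho$. Let $\PP$ be the law of the stationary trajectory $\z=(z_1,\dots,z_n)$. We write
\[
\rho(g)=\int g\,d\rho,\qquad \hr(g)=\frac1n\sum_{t=1}^ng(z_t).
\]
Let $L_0^2$ be the space of centered functions in $L^2(\rho)$, and put $\mathcal L=I-(P+P^*)/2$. The Dirichlet form is
\[
\D(g)=\langle g,\mathcal Lg\rangle=\frac12\iint|g(z)-g(z')|^2\rho(dz)P(z,dz').
\]

\begin{definition}
The \emph{relaxation times} and the \emph{cumulative relaxation time} are
\[
\tau_j=\sup_{\substack{M\subset L^2_0\\ \dim M=j}}\ \inf_{g\in M\setminus\{0\}}\frac{\|g\|^2}{\D(g)},\qquad \T(u)=\int_0^u\tau_{\lceil x\rceil}\,dx,
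\]
with $\tau_j=0$ if $j>\dim L_0^2$.
\end{definition}

Our only standing assumption on the chain is $0<\tau_1<\infty$. For a finite reversible chain with eigenvalues $1>\beta_1\ge\beta_2\ge\cdots$, we have $\tau_j=1/(1-\beta_j)$. The function $\T$ is nondecreasing and concave, and $u\tau_{\lceil u\rceil}\le\T(u)\le u\tau_1$.

Suppose that exactly $d<\infty$ relaxation times exceed $\theta\ge0$. By the min--max principle, there are orthonormal $e_1,\dots,e_d\in L_0^2$ with $\mathcal Le_j=e_j/\tau_j$, and $\mathcal L^{-1}\preceq\theta I$ on their orthogonal complement in $L^2_0$. Let $\mathcal V_\theta$ be the span of $1,e_1,\dots,e_d$, and let $\Pi_\theta$ be the orthogonal projection onto it. Then
\begin{equation}\label{poinc}
\|g-\Pi_\theta g\|^2+\theta\sum_{j\le d}\frac{\langle g,e_j\rangle^2}{\tau_j}\le\theta\,\D(g).
\end{equation}
For $\theta=\tau_{\lceil u\rceil}$ we have $d<u$.

\subsection{Example}\label{ex}
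Let $z_t=(s_t,\zeta_t)$, where the regime $s_t\in\{+,-\}$ changes with probability $1/(2\tau)$ at each step, $\tau\ge1$, and the $\zeta_t$ are i.i.d.\ and independent of the regimes. The mixing time is of order $\tau$. Here $\tau_1=\tau$ and $\tau_j\le1$ for $j\ge2$, so $\T(u)\le\tau+u$.

For the lazy random walk on the torus $\mathbb Z_M^D$ with $D$ fixed, $\tau_j\asymp M^2j^{-2/D}$. For $1\le u<M^D$, therefore, $\T(u)$ is of order $M^2$ if $D=1$, of order $M^2\log(1+u)$ if $D=2$, and of order $M^2u^{1-2/D}$ if $D\ge3$.

\section{Operator concentration along a Markov chain}\label{main}
Hilbert spaces are real. Complex Hermitian matrices can be treated as real symmetric matrices of twice the size. The letter $C$ denotes universal constants, which may change from line to line.

\begin{theorem}\label{bern}
Let $W$ be a Hilbert space of dimension at most $N$, where $N\ge2$. Let $f$ be a square-integrable function from $Z$ to the symmetric operators on $W$, with $\rho(f)=0$ and $f(z)\preceq bI$ for all $z$. Put
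\[
\sigma^2=\lambda_{\max}\bigl(\rho(f^2)\bigr),\qquad \sigma_*^2=\sup_{\|v\|=1}\rho\bigl(\langle v,fv\rangle^2\bigr).
\]
Then for all $n,k\in\mathbb N$ and $\delta\in(0,1)$, with $\PP$-probability at least $1-\delta$,
\[
\lambda_{\max}\bigl(\hr(f)\bigr)\le C\sqrt{\Bigl(\sigma_*^2+\frac{\sigma^2}k\Bigr)\Delta}+Cb\Delta,\qquad \Delta=\frac{\T(k\log N)+\tau_1\log(1/\delta)}n.
\]
\end{theorem}

We deduce this from a statement in which no dimension appears. A \emph{state} is a positive operator of trace one. We write $|X|$ for the Hilbert--Schmidt norm of an operator. For operator-valued functions on $Z$ we use the inner product $\langle X,Y\rangle=\int\tr(X^\top Y)\,d\rho$ and its norm $\|\cdot\|$. The form $\D$ is summed over entries, and $\Pi_\theta$ acts entrywise. The relative entropy of positive operators is
\[
\KL(X\|Y)=\tr(X\log X-X\log Y-X+Y).
\]

Let $\Q$ be a law on $Z^n$ with $L=\KL(\Q\|\PP)<\infty$, and let $\omega=\omega(\z)$ be a state depending measurably on the trajectory. Its mean and its \emph{Holevo information} are
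\[
\bo=\E_\Q\,\omega,\qquad\chi=\E_\Q\,\KL(\omega\|\bo).
\]
In finite dimension, $\chi\le-\tr(\bo\log\bo)\le\log\dim W$. Define positive operators $p(z)$ by
\begin{equation}\label{defp}
\int\varphi\,p\,d\rho=\E_\Q\bigl[\hr(\varphi)\,\omega\bigr]\qquad\text{for all bounded measurable }\varphi:Z\to\R.
\end{equation}
Finally, put
\[
\Delta(u)=\frac{\T(u)+\tau_1L}{n}.
\]

\begin{theorem}\label{info}
Let $W$ be a separable Hilbert space, let $\omega$ take values in the states on $W$, and let $u>0$. If $\chi\le u$, then
\[
\int\bigl|\sqrt{p(z)}-\sqrt{\bo}\bigr|^2\rho(dz)\le C\,\Delta(u).
\]
\end{theorem}

The next result shows that the leading term of Theorem~\ref{bern} is optimal for each individual lazy reversible chain. The loss is a constant for $k=1$, and at most a constant times $\sqrt{\log(k+1)}$ in general.

\begin{proposition}\label{sharp}
Let $P$ be finite, irreducible and reversible, with nonnegative eigenvalues. Let $k,m\in\mathbb N$ with $km<|Z|$. In dimension $N=(k+1)^m$ there is a centered symmetric $f$ with $\sigma_*^2\le1$, $\sigma^2\le k$ and
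\[
\liminf_{n\to\infty}\sqrt n\,\E\lambda_{\max}\bigl(\hr(f)\bigr)\ge\sqrt{2\T(km)/\pi}.
\]
\end{proposition}

\begin{remark}
Let $d_{\rm TV}(m)=\sup_z\|P^m(z,\cdot)-\rho\|_{\rm TV}$. For an arbitrary initial distribution, Theorem~\ref{bern} holds after discarding $m$ samples, with failure probability $\delta+d_{\rm TV}(m)$.

Both theorems also hold with $\tau_j$ replaced by $m\tau_j(P^m)$. To see this, apply Theorem~\ref{info} to each residue class of times modulo $m$, with the corresponding marginal of $\Q$ and conditional mean of $\omega$. This increases neither $L$ nor $\chi$, and Lemma~\ref{mat}(b) combines the classes. For $m=4t_{\rm mix}$ we have $d_{\rm TV}(m)\le1/16$, and the Riesz--Thorin theorem gives $\|P^m\|_{L_0^2}\le2\sqrt{d_{\rm TV}(m)}\le1/2$. So the bounds also contain their versions with every $\tau_j$ replaced by $8t_{\rm mix}$.
\end{remark}

We prepare the proofs with four propositions. In them $W$ is finite-dimensional, and $\z$ has law $\Q$ unless $\PP$ is indicated. The first says that $\sqrt p$ has small energy.

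\begin{proposition}\label{energy}
$\D(\sqrt p)\le2(\chi+L)/n$.
\end{proposition}

\begin{proof}
Let $\Omega=(d\Q/d\PP)\,\omega$. For a set $J$ of times, let $\Omega_J=\E_\PP[\Omega\mid z_t,\ t\in J]$. Write $\Omega_{\{t\}}=p_t(z_t)$, so that $p=\frac1n\sum_tp_t$. Telescoping $\E_\PP\tr(\Omega_J\log\Omega_J)$ along $J=[1,t]$ gives
\begin{align*}
\chi+L&=\E_\PP\tr(\Omega\log\Omega)-\tr(\bo\log\bo)\\
&=\E_\PP\KL(\Omega_{\{1\}}\|\bo)+\sum_{t<n}\E_\PP\KL(\Omega_{[1,t+1]}\|\Omega_{[1,t]}).
\end{align*}
Given $(z_t,z_{t+1})$, the conditional mean of $\Omega_{[1,t+1]}$ is $\Omega_{\{t,t+1\}}$. By the Markov property, that of $\Omega_{[1,t]}$ is $\Omega_{\{t\}}$. Lemma~\ref{mat}(a) therefore yields
\[
\bigl\|\sqrt{p_1}-\sqrt{\bo}\bigr\|^2+\sum_{t<n}\E_\PP\bigl|\sqrt{\Omega_{\{t,t+1\}}}-\sqrt{p_t(z_t)}\bigr|^2\le\chi+L.
\]
The same argument along $J=[t,n]$ yields
\[
\bigl\|\sqrt{p_n}-\sqrt{\bo}\bigr\|^2+\sum_{t<n}\E_\PP\bigl|\sqrt{\Omega_{\{t,t+1\}}}-\sqrt{p_{t+1}(z_{t+1})}\bigr|^2\le\chi+L.
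\]
Set $p_{n+1}=p_1$. The two bounds and the triangle inequality give
\[
\sum_{t=1}^n\iint\bigl|\sqrt{p_t(z)}-\sqrt{p_{t+1}(z')}\bigr|^2\rho(dz)P(z,dz')\le4(\chi+L).
\]
By Lemma~\ref{mat}(b), the left side is at least $2n\D(\sqrt p)$.
\end{proof}

We next need the commutative case. Let $F$ be a finite-dimensional random vector, defined jointly with $\z$, with finite mutual information $I(F;\z)$. Let $\Q_F$ be the conditional law of $\z$ given $F$. Let $p_F$ be the density of $\frac1n\sum_t\Q_F(z_t\in\cdot)$ with respect to $\rho$.

\begin{proposition}\label{scalar}
If $u>0$ and $I(F;\z)\le u$, then $\E\|\sqrt{p_F}-1\|^2\le C_0\Delta(u)$, where $C_0=350$.
\end{proposition}

\begin{proof}
We halve the information repeatedly and bound the loss at each step. Put
\[
G_F=\sqrt{(1+p_F)/2},\qquad G_F^0=G_F-\rho(G_F),\qquad\Psi(F)=\E\|G_F-1\|^2=2-2\E\rho(G_F).
\]
Pointwise, $|\sqrt{p_F}-1|\le(2+\sqrt2)|G_F-1|$. So the quantity to be bounded is at most $12\Psi(F)$.

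Apply Proposition~\ref{energy} with $W=\R$ to $\Q_F$. Since $\E\,\KL(\Q_F\|\PP)=I(F;\z)+L$, and $x\mapsto\sqrt{(1+x^2)/2}$ is $2^{-1/2}$-Lipschitz,
\begin{equation}\label{enG}
\E\,\D(G_F)\le(u+L)/n.
\end{equation}
Moreover, $\rho(G_F)=(1-\|G_F^0\|^2)^{1/2}\ge2^{-1/2}$. The map $x\mapsto(1-\|x\|^2)^{1/2}$ is $1$-Lipschitz on the ball of radius $2^{-1/2}$. Hence any two functions $G,\tilde G$ of this form, including the constant $1$, satisfy
\begin{equation}\label{lip}
\|G-\tilde G\|^2\le2\|G^0-\tilde G^0\|^2.
\end{equation}
In particular,
\begin{equation}\label{crude}
\Psi(F)\le2\tau_1(u+L)/n.
\end{equation}

Let $F'$ be a function of $F$ and of independent noise. Then $G_{F'}^2=\E[G_F^2\mid F']$. With $M=\E[G_F\mid F']$, both $M$ and $G_{F'}$ are at least $2^{-1/2}$. Thus, for any $F'$-measurable $\hat G$,
\begin{equation}\label{gap}
\Psi(F)-\Psi(F')=2\E\int\frac{G_{F'}^2-M^2}{G_{F'}+M}\,d\rho\le\sqrt2\,\E\|G_F-M\|^2\le3\,\E\|G_F^0-\hat G\|^2.
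\end{equation}
For the last step, write the conditional variance with two conditionally independent copies and use \eqref{lip}.

Define
\[
R(\theta)=\sum_{j:\tau_j>\theta}\log(1+\tau_j/\theta),\qquad\theta(u)=\inf\{\theta>0:R(\theta)\le u\}.
\]
The function $R$ is nonincreasing and right-continuous, and it tends to infinity at $0$. So $\theta=\theta(u)$ is positive and $R(\theta)\le u$. In particular, only finitely many $\tau_j$ exceed $\theta$. For these $j$ let
\[
X_j=\langle G_F,e_j\rangle,\qquad F_j'=X_j+\xi_j,
\]
where the $\xi_j$ are independent centered Gaussians of variance $\theta\,\E X_j^2/\tau_j$. Coordinates that vanish almost surely are omitted. Lemma~\ref{gauss} gives $I(F';\z)\le R(\theta)/2\le u/2$. With $\hat G=\sum_jF'_je_j$, inequality \eqref{poinc} gives $\E\|G_F^0-\hat G\|^2\le\theta\,\E\D(G_F)$. If $u>L$, then \eqref{enG} and \eqref{gap} imply
\[
\Psi(F)\le\Psi(F')+6u\theta(u)/n.
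\]

Repeat this with $u_i=2^{-i}u$ until $u_i\le L$, and then use \eqref{crude}. If $L=0$, let $i\to\infty$. Since $\theta(\cdot)$ is nonincreasing,
\[
n\Psi(F)\le4\tau_1L+6\sum_{i\ge0}u_i\theta(u_i)\le4\tau_1L+12\int_0^u\theta(x)\,dx.
\]
Finally,
\begin{align*}
\int_0^u\theta(x)\,dx=\int_0^\infty\min\{u,R(\theta)\}\,d\theta
&\le u\tau_{\lceil u\rceil}+\sum_{j<\lceil u\rceil}\int_0^{\tau_j}\log\Bigl(1+\frac{\tau_j}\theta\Bigr)d\theta\\
&\le(1+2\log2)\,\T(u).
\end{align*}
As $144(1+2\log2)<350$, the claim follows.
\end{proof}

This proof reads off the coordinates $X_j$ and adds noise to them. For a state the corresponding coordinates are non-commuting operators, and that step is not available. We shall use the commutative case only through the following estimate, which allows arbitrary dependence on the trajectory.

\begin{proposition}\label{char}
Let $u>0$ and $\theta=\tau_{\lceil u\rceil}$. Let $\ell$ be a random element of $\mathcal V_\theta$, defined jointly with $\z$, and let $a=\E\|\ell\|^2<\infty$. Then
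\[
\bigl|\E\bigl[\hr(e^{i\ell})-1-i\rho(\ell)\bigr]\bigr|\le5a+6C_0\Delta(u).
\]
\end{proposition}

\begin{proof}
Let $\dim\mathcal V_\theta=d+1$. If $d=0$, then $\ell$ is a constant function and the left side is at most $a/2$. So assume $1\le d<u$ and $a>0$.

First let $F$ be a random element of $\mathcal V_\theta$ with $I(F;\z)\le u$. Put $\varphi=e^{iF}-1$ and $g=\sqrt{p_F}-1$. Then $|\varphi|\le\min\{|F|,2\}$ and $p_F-1=2g+g^2$. Hence
\[
\bigl|\rho\bigl(\varphi(p_F-1)\bigr)\bigr|\le\|F\|^2+3\|g\|^2,\qquad|\rho(\varphi)-i\rho(F)|\le\tfrac12\|F\|^2.
\]
Since $\E\hr(\varphi)=\E\rho(\varphi p_F)$, Proposition~\ref{scalar} gives
\begin{equation}\label{charF}
\bigl|\E\bigl[\hr(e^{iF})-1-i\rho(F)\bigr]\bigr|\le\tfrac32\E\|F\|^2+3C_0\Delta(u).
\end{equation}

Let $\xi$ be an independent centered isotropic Gaussian in $\mathcal V_\theta$ with $\E\|\xi\|^2=a$, and let $\psi(z)=\E e^{i\xi(z)}\in(0,1]$. By Lemma~\ref{gauss} and concavity of the logarithm, $I(\ell+\xi;\z)\le\frac{d+1}2\log2\le u$. Applying \eqref{charF} to $F=\ell+\xi$ and to $F=\xi$, we obtain
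\begin{gather*}
\bigl|\E\bigl[\hr(\psi e^{i\ell})-1-i\rho(\ell)\bigr]\bigr|\le3a+3C_0\Delta(u),\\
\E\hr(1-\psi)\le\tfrac32a+3C_0\Delta(u).
\end{gather*}
Add these bounds and use $|e^{i\ell}-\psi e^{i\ell}|=1-\psi$.
\end{proof}

We return to states, with $\chi\le u$. Replacing $W$ by the range of $\bo$, we may assume that $\bo$ is invertible. Put
\[
\Delta=\Delta(u),\quad\theta=\tau_{\lceil u\rceil},\quad S=\sqrt{\bo},\quad U=\sqrt p,\quad Y=\Pi_\theta U-S.
\]
Call a matrix-valued function \emph{slow} if its entries lie in $\mathcal V_\theta$. The function $Y$ is slow and symmetric. By \eqref{poinc} and Proposition~\ref{energy},
\begin{equation}\label{fast}
\|U-S-Y\|^2\le2\theta(u+L)/n\le2\Delta.
\end{equation}
It remains to bound $Y$. We do so by testing it against slow functions, which need not be symmetric.

\begin{proposition}\label{key}
There is a universal constant $c\ge1$ with the following property. For every slow $v$ there is a function $U_v$, with values in the positive semidefinite operators, such that
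\[
\|U_vv\|\le c\|Sv\|,\qquad\bigl|\langle U_vv+vS,Y\rangle\bigr|\le c\sqrt\Delta\,\bigl(\|Sv\|+\|vS\|\bigr).
\]
\end{proposition}

\begin{proof}
The case $v=0$ is trivial. By homogeneity we may assume $\|Sv\|^2=\Delta$. Define random functions on $Z$ by
\[
q(z)=|\sqrt\omega\,v(z)|^2,\qquad\ell(z)=\tr\bigl(\omega v(z)\bigr).
\]
Then $\ell\in\mathcal V_\theta$, $\ell^2\le q$, and $\E\rho(q)=\|Sv\|^2=\Delta$. Let $C_1=5+6C_0$.

Let $\Gamma$ be an independent matrix with i.i.d.\ standard Gaussian entries. The function $z\mapsto\tr(\Gamma\sqrt\omega\,v(z))$ lies in $\mathcal V_\theta$. Given $\z$, its value at $z$ is centered Gaussian with variance $q(z)$. Proposition~\ref{char} for this function gives $\E\hr(1-e^{-q/2})\le C_1\Delta$, whence
\begin{equation}\label{trunc}
\E\hr(\min\{q,1\})\le3C_1\Delta.
\end{equation}
The imaginary part of Proposition~\ref{char} for $\ell$ gives $|\E[\hr(\sin\ell)-\rho(\ell)]|\le C_1\Delta$. Since $\ell^2\le q$, we have $|\ell\mathbf 1_{q\le1}-\sin\ell|\le\min\{q,1\}$. Therefore
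\begin{equation}\label{mean}
\bigl|\E\bigl[\hr(\ell\mathbf 1_{q\le1})-\rho(\ell)\bigr]\bigr|\le4C_1\Delta.
\end{equation}

Now delete the samples at which $q>1$. That is, define $p'$ by
\[
\int\varphi\,p'\,d\rho=\E\bigl[\hr(\varphi\mathbf 1_{q\le1})\,\omega\bigr],
\]
and let $U_v=\sqrt{p'}$. Then $0\preceq p'\preceq p$. By \eqref{trunc} and Lemma~\ref{mat}(c),
\begin{gather}
\|U_vv\|^2=\E\hr(q\mathbf 1_{q\le1})\le3C_1\Delta,\label{a1}\\
\|U-U_v\|^2\le\int\tr(p-p')\,d\rho=\E\hr(\mathbf 1_{q>1})\le3C_1\Delta.\label{a2}
\end{gather}
The first claim is \eqref{a1}. (For unbounded $v$, the identity in \eqref{a1} follows by monotone convergence, and the one below then follows by dominated convergence.)

From $p'-\bo=U_v(U_v-S)+(U_v-S)S$ we obtain
\[
\langle U_vv+vS,U_v-S\rangle=\int\tr\bigl(v^\top(p'-\bo)\bigr)d\rho=\E\bigl[\hr(\ell\mathbf 1_{q\le1})-\rho(\ell)\bigr].
\]
By \eqref{mean}, this has absolute value at most $4C_1\sqrt\Delta\,\|Sv\|$. By \eqref{fast} and \eqref{a2},
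\[
\|U_v-S-Y\|\le(\sqrt2+\sqrt{3C_1})\sqrt\Delta.
\]
Replacing $U_v-S$ by $Y$, and using the Cauchy--Schwarz inequality and \eqref{a1}, proves the second claim.
\end{proof}

\subsection{Proof of Theorem \ref{info}}\label{pfinfo}
\begin{proof}
First let $W$ be finite-dimensional, and keep the notation above. The test function $v=YS^{-1}$ would make $\langle U_vv,Y\rangle$ nonnegative, but we have no bound on $\|SYS^{-1}\|$. We therefore use two test functions. The first bounds a regularized version of this norm, and the second is a regularized version of $YS^{-1}$.

Choose an orthonormal basis in which $S$ is diagonal, with entries $s_i>0$. Put
\[
\varepsilon=\frac1{8c^3},\qquad r_{ij}=\frac{s_j}{s_i+\varepsilon s_j}\le\min\Bigl\{\frac{s_j}{s_i},\frac1\varepsilon\Bigr\},\qquad\Lambda^2=\sum_{i,j}r_{ij}^2\|Y_{ij}\|^2.
\]

Take first $v_{ij}=r_{ij}^2Y_{ij}/s_j$. Then $\langle vS,Y\rangle=\Lambda^2$, $\|Sv\|\le\Lambda$ and $\|vS\|\le\Lambda/\varepsilon$. Proposition~\ref{key} gives $\Lambda^2\le c\Lambda\|Y\|+2c\sqrt\Delta\,\Lambda/\varepsilon$, so that
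\begin{equation}\label{Lam}
\Lambda\le c\|Y\|+2c\sqrt\Delta/\varepsilon.
\end{equation}

Take next $v_{ij}=Y_{ij}/(s_j+\varepsilon s_i)$. Then $Y=vS+\varepsilon Sv$ and $\|vS\|\le\|Y\|$. Since $Y$ is symmetric, $\|Sv\|=\Lambda$ and
\[
\langle vS,Y\rangle\ge\sum_{i,j}\frac{s_j}{s_i+s_j}\|Y_{ij}\|^2=\frac12\|Y\|^2.
\]
Both $v^\top U_vv$ and $S$ are positive, so $\langle U_vv,vS\rangle=\int\tr(v^\top U_vvS)\,d\rho\ge0$. Consequently
\[
\langle U_vv,Y\rangle\ge\varepsilon\langle U_vv,Sv\rangle\ge-\varepsilon c\Lambda^2.
\]
Proposition~\ref{key} now gives
\[
\tfrac12\|Y\|^2\le\varepsilon c\Lambda^2+c\sqrt\Delta\,(\Lambda+\|Y\|).
\]
By \eqref{Lam} and the choice of $\varepsilon$, we have $\varepsilon c\Lambda^2\le\frac14\|Y\|^2+C\Delta$. Hence $\|Y\|^2\le C\Delta+C\sqrt\Delta\,\|Y\|$, which implies $\|Y\|^2\le C\Delta$. Together with \eqref{fast}, this proves the theorem in finite dimension.

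For separable $W$, let $Q_m$ be finite-rank orthogonal projections increasing to $I$. The states $Q_m\omega Q_m\oplus\tr((I-Q_m)\omega)$ have Holevo information at most $\chi$, by Lemma~\ref{mat}(d). Hence $\|\sqrt{Q_mpQ_m}-\sqrt{Q_m\bo Q_m}\|^2\le C\Delta(u)$. The compressions converge in trace norm, so Lemma~\ref{mat}(c) and Fatou's lemma complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{bern}}
\begin{proof}
Let $E$ be any event with $\PP(E)\ge\delta$, and let $\Q=\PP(\cdot\mid E)$. Then $L\le\log(1/\delta)$. Choose measurably a unit eigenvector $v=v(\z)$ for the largest eigenvalue of $\hr(f)$. On $W^{\otimes k}$ define
\[
\omega=(vv^\top)^{\otimes k},\qquad f_k=\frac1k\sum_{i=1}^kI^{\otimes(i-1)}\otimes f\otimes I^{\otimes(k-i)}.
\]
Then $\chi\le k\log N$, $\rho(f_k)=0$, $f_k\preceq bI$, and $\tr(\omega f_k)=\langle v,fv\rangle$. With $S=\sqrt{\bo}$,
\[
\|f_kS\|^2=\E_\Q\,\rho\Bigl(\frac1k\langle v,f^2v\rangle+\frac{k-1}k\langle v,fv\rangle^2\Bigr)\le\frac{\sigma^2}k+\sigma_*^2.
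\]
Let $X=\sqrt p-S$. It is bounded because $\tr p\le1/\delta$, and Theorem~\ref{info} gives $\|X\|^2\le C\Delta$. By \eqref{defp} and $\rho(f_k)=0$,
\begin{align*}
\E_\Q\lambda_{\max}\bigl(\hr(f)\bigr)=\int\tr(f_kp)\,d\rho&=2\langle f_kS,X\rangle+\langle X,f_kX\rangle\\
&\le2\sqrt{C(\sigma_*^2+\sigma^2/k)\Delta}+Cb\Delta.
\end{align*}
If the event that $\lambda_{\max}(\hr(f))$ exceeds the right side had probability at least $\delta$, taking it as $E$ would give a contradiction.
\end{proof}

\subsection{Proof of Proposition \ref{sharp}}
\begin{proof}
Let $e_j$ be orthonormal eigenfunctions for the $\tau_j$. Split $\{1,\dots,km\}$ into sets $J_1,\dots,J_m$ of size $k$, and put $T_i=\sum_{j\in J_i}\tau_j$ and $T=\T(km)$. For $x\in\R^k$, let $\Gamma_i(x)$ act as $\bigl(\begin{smallmatrix}0&x^\top\\x&0\end{smallmatrix}\bigr)$ on the $i$-th factor of $(\R^{k+1})^{\otimes m}$. Its operator norm and its largest eigenvalue both equal $|x|$. Define
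\[
f=\sum_{i=1}^m\sqrt{T_i/T}\;\Gamma_i\bigl((e_j)_{j\in J_i}\bigr).
\]
Orthogonality removes the cross terms from $\rho(f^2)$, so $\sigma^2\le k$. For a unit vector $v$, the linear form $x\mapsto\langle v,\Gamma_i(x)v\rangle$ has norm at most one, so $\sigma_*^2\le1$. The summands act on different tensor factors. Hence, by the Cauchy--Schwarz inequality,
\[
\lambda_{\max}\bigl(\hr(f)\bigr)=\sum_i\sqrt{T_i/T}\,\bigl|(\hr(e_j))_{j\in J_i}\bigr|\ge\sum_{j\le km}\sqrt{\tau_j/T}\,|\hr(e_j)|.
\]
By the central limit theorem for finite chains, $\sqrt n\,\hr(e_j)$ converges to a centered Gaussian of variance $2\tau_j-1\ge\tau_j$. Fatou's lemma gives the claim.
\end{proof}

\section{Application to gradient descent and regularized learning}\label{appl}
We turn to questions (ii) and (iii). Let $W$ be a separable Hilbert space, let $\lambda\ge0$, and consider the losses
\[
V_z(w)=\tfrac12\langle(A(z)+\lambda I)w,w\rangle+\langle B(z),w\rangle,\qquad B\in L^2(\rho;W).
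\]

\begin{assumption}\label{A}
The operators $A(z)$ are symmetric, with $A(z)\succeq0$ and $A(z)+\lambda I\preceq\eta I$. Their mean $\bar A$ has finite trace, and $H=\bar A+\lambda I\succeq\kappa I$ for some $\kappa>0$. We put $\alpha=\kappa/\eta$.
\end{assumption}

Let $w^\star$ minimize the expected loss, and fix $\delta\in(0,1)$. The following parameters can always be chosen.
\begin{itemize}
\item A number $h\in[1,1/\alpha]$ such that $\rho(\langle w,Aw\rangle^2)\le h\langle w,Hw\rangle^2$ for all $w$. The value $h=1/\alpha$ is always admissible. For least squares, bounded kurtosis of the features gives a constant $h$.
\item An integer $N\ge2$ such that the eigenvalues of $H^{-1}\bar A$ beyond the $N$ largest have sum at most $\delta/16$.
\item Numbers $\nu\ge0$ and $u>0$ such that $\Phi(z)=H^{-1/2}\nabla V_z(w^\star)$ satisfies $\rho(\langle w,\Phi\rangle^2)\le\nu\|w\|^2$ for all $w$, and $\rho(\|\Phi\|^2)\le\nu u$.
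\end{itemize}

\emph{Gradient descent with replay} stores $z_1,\dots,z_n$ and iterates
\begin{equation}\label{replay}
w_{i+1}=w_i-\gamma\nabla V_{z_{J_i}}(w_i),\qquad0<\gamma\le\frac1{2\eta},
\end{equation}
where the $J_i$ are uniform on $\{1,\dots,n\}$, independent of each other and of $\z$.

\begin{theorem}\label{gd}
Suppose that Assumption~\ref{A} holds and that
\begin{equation}\label{burn}
n\ge Ch\Bigl(\T\Bigl(\frac{\log N}{h\alpha}\Bigr)+\tau_1\log\frac1\delta\Bigr).
\end{equation}
With $\PP$-probability at least $1-3\delta$, the empirical Hessian $\hat H=\hr(A)+\lambda I$ satisfies $\hat H\succeq H/3$, and the minimizer $\hat w$ of the empirical loss satisfies
\[
\|H^{1/2}(\hat w-w^\star)\|^2\le\frac{72\,\nu\,\T(u)}{\delta n}.
\]
On the same event, for all $i\ge0$,
\[
\E\bigl[\|w_{i+1}-\hat w\|^2\bigm|\z\bigr]\le e^{-\gamma\kappa i/3}\|w_1-\hat w\|^2+\frac{6\gamma\hat\sigma^2}\kappa,\qquad\hat\sigma^2=\frac1n\sum_{t=1}^n\|\nabla V_{z_t}(\hat w)\|^2.
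\]
\end{theorem}

\begin{remark}
Consider the two-regime chain of Section~\ref{ex}, with $h$ bounded and $\nabla V_z(w^\star)=0$ for all $z$. At fixed confidence, $O(\tau+\alpha^{-1}\log N)$ samples and $O(\alpha^{-1}\log(1/\epsilon))$ gradient evaluations reduce the error by a factor $\epsilon$.

The recursion $w_{t+1}=w_t-\gamma_t\nabla V_{z_t}(w_t)$ without replay can need order $\tau/\alpha$ samples, for all step sizes $\gamma_t\in[0,1/\eta]$. Take $W=\R^2$, $\lambda=0$ and $B=0$. Let $A(\pm)$ be the projections onto $(\cos\vartheta,\pm\sin\vartheta)$, with $0<\vartheta\le\pi/8$. Then $\eta=1$, $h=2$ and $\alpha=\sin^2\vartheta$. From $w_1=(0,1)$, the iterates stay in the cone between the two kernels. A whole sojourn in one regime multiplies the norm by at least $\cos2\vartheta=1-2\alpha$. By Jensen's inequality, $\E\|w_t\|\ge(1-2\alpha)^{1+t/(2\tau)}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{gd}]
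Put $a(z)=H^{-1/2}A(z)H^{-1/2}$, $\bar a=\rho(a)$ and $\hat a=\hr(a)$. Then $0\preceq a\preceq\alpha^{-1}I$ and $\bar a\preceq I$. Let $Q$ project onto the span of $N$ leading eigenvectors of $\bar a$, or onto $W$ if $\dim W\le N$. On the range of $Q$, the function $f=Q(\bar a-a)Q$ satisfies $f\preceq I$, $\sigma^2\le1/\alpha$ and $\sigma_*^2\le h$.

Apply Theorem~\ref{bern} with $k=\lceil1/(h\alpha)\rceil\le2/(h\alpha)$. With probability at least $1-\delta$,
\[
\lambda_{\max}\bigl(Q(\bar a-\hat a)Q\bigr)\le C\bigl(\sqrt{h\Delta}+\Delta\bigr)\le\tfrac14,
\]
provided that the constant in \eqref{burn} is large enough. By Markov's inequality, $\tr((I-Q)\hat a)\le1/16$ with probability at least $1-\delta$. Assume that both events occur, and write $v_0=Qv$ and $v_1=v-v_0$. Since $\langle v,\hat av\rangle\ge\frac12\langle v_0,\hat av_0\rangle-\langle v_1,\hat av_1\rangle$, we get
\[
\langle v,(\hat a+I-\bar a)v\rangle\ge\tfrac12\langle v_0,(\hat a+I-\bar a)v_0\rangle+\tfrac78\|v_1\|^2\ge\tfrac38\|v\|^2.
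\]
As $\hat a+I-\bar a=H^{-1/2}\hat HH^{-1/2}$, this proves $\hat H\succeq H/3$.

Next, $H^{1/2}(\hat w-w^\star)=-H^{1/2}\hat H^{-1}H^{1/2}\hr(\Phi)$ has norm at most $3\|\hr(\Phi)\|$. Lemma~\ref{var} and Markov's inequality give the second claim, outside an event of probability at most $\delta$.

The last claim is the standard estimate for independent sampling; see \cite{NSrW}. With $r_i=w_i-\hat w$, averaging over $J_i$ gives
\begin{align*}
\E_{J_i}\|r_{i+1}\|^2&\le\|r_i\|^2-2\gamma(1-\gamma\eta)\langle r_i,\hat Hr_i\rangle+2\gamma^2\hat\sigma^2\\
&\le(1-\gamma\kappa/3)\|r_i\|^2+2\gamma^2\hat\sigma^2.
\end{align*}
Iterating completes the proof.
\end{proof}

Now let $z=(x,y)$ with $|y|\le1$. Let $\mathcal H_K$ be a separable RKHS with a measurable kernel satisfying $K(x,x)\le1$. Write $\mu$ for the law of $x$ under $\rho$, and $f_\rho$ for the regression function. Put $\Sigma=\rho(K_x\otimes K_x)$ and $\mathcal N(\lambda)=\tr\bigl(\Sigma(\Sigma+\lambda I)^{-1}\bigr)$. We assume the source condition
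\begin{equation}\label{source}
f_\rho=\Sigma^{\beta-1/2}g,\qquad\|g\|_K\le1,\qquad\tfrac12<\beta\le1.
\end{equation}
With $A(z)=K_x\otimes K_x$ and $B(z)=-yK_x$, recursion \eqref{replay} is the online regularized algorithm of \cite{SY,RS} run on the stored samples. Here $\kappa=\lambda>0$, $\eta=1+\lambda$, and $\hat w$ is the regularized least squares estimator $\hat f_\lambda$.

To state the rates, fix $s\in(0,1)$ and a sequence $\bar\tau_1\ge\bar\tau_2\ge\dots\ge2$ with cumulative function $\bar\T$. Let $\mathcal P$ be the class of pairs of a kernel and a stationary chain that satisfy \eqref{source}, $\T\le\bar\T$, and $\mathcal N(\lambda)\le\lambda^{-s}$ on $(0,1]$. For $n\ge\bar\tau_1$, let $\lambda_n\in(0,1]$ be the solution of
\[
n\lambda_n^{2\beta}=\bar\T(\lambda_n^{-s}).
\]

\begin{theorem}\label{rkhs}
The minimax rate over $\mathcal P$ is $\lambda_n^{2\beta}$, in the following sense.
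\begin{enumerate}
\item If $n/\bar\tau_1$ exceeds a constant depending only on $\beta,s,\delta$, then for every problem in $\mathcal P$, with probability at least $1-3\delta$,
\[
\|\hat f_{\lambda_n}-f_\rho\|_{L^2(\mu)}^2\le(2+576/\delta)\,\lambda_n^{2\beta}.
\]
\item For every $n\ge\bar\tau_1$ and every estimator $\hat f$, there is a problem in $\mathcal P$ for which $\|\hat f-f_\rho\|_{L^2(\mu)}^2\ge\lambda_n^{2\beta}/384$ with probability at least $1/7$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\bar\tau_j=2+\tau j^{-a}$ with fixed $0\le a<1$, the rate is of order
\[
n^{-\frac{2\beta}{2\beta+s}}+(\tau/n)^{\frac{2\beta}{2\beta+(1-a)s}}.
\]
The first term is the i.i.d.\ rate of Caponnetto and De Vito \cite{CDV}. Replacing $n$ by $n/\tau$ in their rate gives the right order, uniformly in $\tau\ge1$, only when $a=0$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{rkhs}]
Write $\lambda=\lambda_n$.

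(1) The eigenvalues $\varsigma_i$ of $\Sigma$ satisfy $i/2\le\mathcal N(\varsigma_i)\le\varsigma_i^{-s}$. So we may take $\log N\le C_s\log(2/(\lambda\delta))$, with $C_s$ depending only on $s$. With $h=1/\alpha\le2/\lambda$, condition \eqref{burn} holds once $n\lambda\ge CC_s\bar\tau_1\log(2/(\lambda\delta))$. This is the case for large $n/\bar\tau_1$, because $n\lambda\ge\bar\tau_1\lambda^{1-2\beta}$ and $\lambda^{2\beta+s}\le\bar\tau_1/n$.

By spectral calculus, $w^\star=f_\lambda=H^{-1}\Sigma f_\rho$ satisfies $\|f_\lambda\|_K\le1$ and $\|f_\lambda-f_\rho\|_{L^2(\mu)}\le\lambda^\beta$. The function $\Phi$ is the centered version of $(f_\lambda(x)-y)H^{-1/2}K_x$, so $\nu=4$ and $u=\lambda^{-s}$ are admissible. Since $\|f\|_{L^2(\mu)}\le\|H^{1/2}f\|_K$, Theorem~\ref{gd} gives the claim.

(2) We use Assouad's method. Let $d=\lfloor\lambda^{-s}\rfloor$, so that $n\lambda^{2\beta}/2\le\bar\T(d)\le n\lambda^{2\beta}$ by concavity. On $\{0,\dots,d\}$ take $K(i,j)=\mathbf 1_{i=j\ge1}$. Let $\mu(j)=\lambda$ for $j\ge1$, and put any remaining mass at $0$. For $\epsilon\in\{\pm1\}^d$, let $y\in\{\pm1\}$ have conditional means
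\[
f_\epsilon(0)=0,\qquad f_\epsilon(j)=\epsilon_ja_j,\qquad a_j=\Bigl(\frac{\bar\tau_j}{24n\lambda}\Bigr)^{1/2}.
\]
Then $\lambda^{1-2\beta}\sum_ja_j^2\le1/24$, which gives \eqref{source} and $a_j\le1/2$. Also $\mathcal N(t)=d\lambda/(\lambda+t)\le d(\lambda/t)^s\le t^{-s}$.

Put $r(j,y)=2/\bar\tau_j$ for $j\ge1$, and $r(0,y)=1$. At $z$, the chain stays put with probability $1-r(z)$. Otherwise it draws a fresh state from the law $\pi\propto r\rho$. This chain is reversible for $\rho$, and $\D(g)=\rho\bigl(r(g-\pi(g))^2\bigr)$. Any $m$-dimensional subspace of $L^2_0$ contains a nonzero $g$ for which $g-\pi(g)$ vanishes at $m-1$ states with the smallest values of $r$. For this $g$,
\[
\|g\|^2\le\|g-\pi(g)\|^2\le\tfrac12\bar\tau_{\lceil m/2\rceil}\D(g).
\]
Hence $\tau_m\le\bar\tau_{\lceil m/2\rceil}/2$ and $\T(u)\le\bar\T(u/2)$. So all these problems lie in $\mathcal P$.

Reveal the times of the fresh draws, counting time $1$ as one of them. The law of these times and of the inputs does not depend on $\epsilon$. The expected number of draws with input $j\ge1$ is at most $\lambda+2n\lambda/\bar\tau_j\le3n\lambda/\bar\tau_j$. When $\epsilon_j$ is flipped, each such draw contributes $a_j\log\frac{1+a_j}{1-a_j}\le4a_j^2$ to the relative entropy. The total is at most $1/2$. By Pinsker's inequality, for uniform $\epsilon$, the sign of $\hat f(j)$ differs from $\epsilon_j$ with probability at least $1/4$.

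The squared error is at least $\lambda\sum_ja_j^2\mathbf 1\{\operatorname{sign}\hat f(j)\ne\epsilon_j\}$. This variable is bounded by $M=\bar\T(d)/(24n)\ge\lambda^{2\beta}/48$ and has mean at least $M/4$. It is therefore at least $M/8$ with probability at least $1/7$. The same then holds for some fixed $\epsilon$.
\end{proof}

\section{Conclusion}
Averages of non-commuting operators along a Markov chain concentrate at a rate governed by partial sums of the relaxation times, with no lower bound on the sample size. For gradient descent with replay, this replaces the product of the condition number and the mixing time by the quantity in \eqref{burn}. Some limitations remain. Our universal constants are far larger than those of \cite{GLSS,NSW}, and we treat a function that does not vary with time. Proposition~\ref{sharp} concerns only the leading term, and we do not claim that \eqref{burn} is optimal for every sequence of relaxation times. The algorithm \eqref{replay} must also store its samples.

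\appendix
\section{Some established inequalities}\label{app}

\begin{lemma}\label{mat}
For positive semidefinite matrices $X$ and $Y$, the following hold.
\begin{enumerate}
\item[(a)] $\KL(X\|Y)$ is jointly convex \cite{Lin}, and $\KL(X\|Y)\ge|\sqrt X-\sqrt Y|^2$.
\item[(b)] $|\sqrt X-\sqrt Y|^2$ is jointly convex, since $\tr(\sqrt X\sqrt Y)$ is jointly concave \cite{Lieb}.
\item[(c)] $|\sqrt X-\sqrt Y|^2$ is at most the trace norm of $X-Y$ \cite{PS}.
\item[(d)] $\KL$ does not increase under completely positive trace-preserving maps \cite{Lin}.
\end{enumerate}
Parts (c) and (d) also hold for positive trace-class operators on a separable Hilbert space.
\end{lemma}

The inequality in (a) follows by expanding in eigenbases of $X$ and $Y$ and using $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$.

\begin{lemma}[Gaussian channel and data processing \cite{CT}]\label{gauss}
Let $X$ be a random vector in $\R^m$. Let $\xi$ be independent of $(X,\z)$, with independent centered Gaussian coordinates of variances $v_j>0$. Then
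\[
I(X+\xi;\z)\le\frac12\sum_{j=1}^m\log\bigl(1+\E X_j^2/v_j\bigr).
\]
\end{lemma}

The last lemma combines the forward--backward martingale decomposition (see \cite{Wu}) with Ky Fan's principle. We include the short argument.

\begin{lemma}\label{var}
Let $\Phi\in L^2(\rho;W)$ be centered, with $\rho(\langle w,\Phi\rangle^2)\le\nu\|w\|^2$ for all $w$ and $\rho(\|\Phi\|^2)\le\nu u$. Then $\E_\PP\|\hr(\Phi)\|^2\le8\nu\T(u)/n$.
\end{lemma}

\begin{proof}
Let $g\in L_0^2$ and $\varphi=\mathcal L^{-1}g$. Extend the stationary chain to times $0$ and $n+1$. Then
\begin{align*}
2n\hr(g)={}&\sum_{t=1}^n\bigl(\varphi(z_{t+1})-P\varphi(z_t)\bigr)+\sum_{t=1}^n\bigl(\varphi(z_{t-1})-P^*\varphi(z_t)\bigr)\\
&+\bigl(\varphi(z_1)-\varphi(z_0)\bigr)-\bigl(\varphi(z_{n+1})-\varphi(z_n)\bigr).
\end{align*}
Each bracket has second moment at most $2\D(\varphi)$, and the terms within each sum are orthogonal. Hence $\E_\PP\hr(g)^2\le8\langle g,\mathcal L^{-1}g\rangle/n$.

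Sum this over the coordinates $\Phi_i$ of $\Phi$. The result is $\frac8n\tr(\mathcal L^{-1}M)$, where $M=\sum_i\Phi_i\otimes\Phi_i$ acts on $L_0^2$ with norm at most $\nu$ and trace at most $\nu u$. With $\theta=\tau_{\lceil u\rceil}$, we have $\mathcal L^{-1}\preceq\theta I+(\mathcal L^{-1}-\theta I)_+$. Therefore
\[
\tr(\mathcal L^{-1}M)\le\nu\Bigl(u\theta+\sum_{j<\lceil u\rceil}(\tau_j-\theta)\Bigr)=\nu\T(u).\qedhere
\]
\end{proof}

\end{document}
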